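# Stochastic Ranking Finds KKT Points: A Sharp Threshold for Constrained Evolution Strategies with Diminishing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze an evolution strategy that handles constraints by stochastic ranking. This is a bubble sort that compares two points by objective value with probability $p$, and by squared constraint violation otherwise. We consider smooth, possibly nonconvex problems with equality and inequality constraints, under a constraint qualification. We assume Gaussian mutation, sufficiently many sweeps of the sort, and step lengths that are square summable but not summable. If $0<p<1/2$, then almost every bounded run has only KKT limit points, or only infeasible limit points that are stationary for the violation. This interval is independent of the problem, and the conclusion fails for every other $p$. Under uniform bounds and from a nearly feasible start, $O(n^2\varepsilon^{-4})$ evaluations give an $\varepsilon$-KKT point with constant probability. The key step is a correlation inequality for biased random linear extensions of the dominance order.

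**Keywords**

Constrained optimization, stochastic ranking, evolution strategy, convergence theory, correlation inequality

## 1 Introduction

Many evolutionary algorithms (EAs) avoid penalty parameters by comparing objective values and constraint violations separately. We ask whether such a selection rule can by itself solve the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\le 0,$$

where $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz derivatives. Bounds are included in $C$, and an equality is written as two inequalities. The feasible set $\Omega$ is assumed nonempty.

Clevenger, Ferguson and Hart (2005) gave a convergence theory for a filter-based EA. Their limit points need not satisfy the Karush-Kuhn-Tucker (KKT) conditions, and in one of their examples the search converges to the same feasible point for every objective. They conjectured that this reflects a general weakness of EAs that treat the violation as a second objective.

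We show that the weakness disappears when conflicts between the two objectives are settled at random, with a bias toward feasibility. This is the stochastic ranking of Runarsson and Yao (2000), who recommended a comparison probability slightly below $1/2$ on experimental and heuristic grounds. To our knowledge, it has had no convergence proof.

Under the assumptions listed in the abstract, Theorem 2 shows that every $p\in(0,1/2)$ leads bounded runs to KKT points, unless they stall at infeasible stationary points of the violation. An exact penalty parameter must exceed the size of the unknown Lagrange multipliers. No such condition is needed for $p$.

Section 2 defines the algorithm and reviews related methods. Section 3 identifies the equilibrium of the stochastic sort and proves that it rewards every improvement of an offspring. Section 4 derives convergence and a complexity bound. Section 5 shows that the range of $p$ is exact, and that finite mutation patterns and the $L_1$ violation both fail.

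## 2 Algorithmic Formulation

Let $h(x)=\sum_j\max[0,C_j(x)]^2$ and $v=\sqrt h$, and let $\delta(x)$ be the Euclidean distance from $x$ to $\Omega$.

**Definition 1.** *A point $x$ is an* $\varepsilon$-KKT point *if there are $u\in\Omega$ and $\nu\ge0$ with $|u-x|\le\varepsilon$, $\nu_jC_j(u)=0$ for all $j$, and $|\nabla f(u)+\sum_j\nu_j\nabla C_j(u)|\le\varepsilon$. For $\varepsilon=0$ it is a* KKT point.

**Definition 2.** *A point $x$ is* $(s,\ell)$-regular *if $v(x)<s\ell$ and $|\nabla v(y)|\ge s$ for every infeasible $y$ with $|y-x|\le\ell$. A feasible point is* regular *if this holds for some $s,\ell>0$.*

Regularity is our constraint qualification. It holds for all affine constraints, by convexity of $v$ and the error bound $v\ge s\delta$ of Hoffman (1952). It also follows from the Mangasarian-Fromovitz qualification for the original equalities and inequalities. Indeed, if $\nabla v\to0$ along infeasible points tending to $x$, a limit of the unit vectors $\max[0,C]/v$ contradicts that qualification.

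### 2.1 A Stochastically Ranked ES

The *objective order* of the offspring is lexicographic in $(f,h)$, and the *feasibility order* is lexicographic in $(h,f)$. Remaining ties are broken by index. Apart from those ties, one offspring precedes another in both orders exactly when it dominates it. Figure 1 gives the evolution strategy (ES).

```
Given x_0, λ ≥ 2, p in [0,1], and weights
      w_1 ≥ ... ≥ w_λ ≥ 0 with sum 1, not all equal
For t = 0, 1, ...
  Choose σ_t > 0 and N_t ≥ 1
  Evaluate y_i = x_t + σ_t z_i, with z_i ~ N(0,I), i = 1,...,λ
  List the offspring by index
  Repeat N_t times                                  (a sweep)
    For k = 1, ..., λ-1                             (a match)
      With probability p take the objective order,
        and otherwise take the feasibility order
      Put the offspring in places k and k+1 in that order
  Set W_i = w_k, where k is the final place of y_i
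  x_{t+1} = Σ_i W_i y_i
End For
```

Figure 1: Algorithm S. All random draws are independent. The choices of $\sigma_t$ and $N_t$ may depend on earlier iterations.

The weights include $(1,\lambda)$ and $(\mu/\mu,\lambda)$ selection with $\mu<\lambda$. The sort is that of Runarsson and Yao, without their early exit after a sweep with no exchange. Sweeps require no function evaluations.

**Assumption 1.** *Either $N_t\ge N_0\log(2+1/\sigma_t)$ for all $t$, or the weights are strictly decreasing and $N_t\ge N_0$ for all $t$.*

The constant $N_0$ comes from Corollary 1 and depends only on $\lambda$, $p$ and $w$. For $\lambda=2$ a single sweep suffices.

The next assumption is used for quantitative estimates. Theorem 2 does not require it.

**Assumption 2.** *The function $f$ is bounded below. The derivatives of $f$ and $C$ are bounded by $G$ and are $L$-Lipschitz on $\mathbf R^n$, in operator norm.*

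### 2.2 Numerical Example

Let offspring 1, 2, 3 have $(h,f)=(0,3),(1,1),(2,2)$. The feasibility order is $123$, the objective order is $231$, and offspring 2 dominates offspring 3. For $p=1/3$, Lemma 1 shows that the rankings $123$, $213$ and $231$ have limiting probabilities $4/7$, $2/7$ and $1/7$. In the limit the winner always belongs to the filter of nondominated offspring, but it need not be the least infeasible member.

### 2.3 Related Constrained EAs

For $p=0$ the comparisons follow the rules of Deb (2000). Runarsson and Yao (2005) observed experimentally that unbiased multiobjective ranking has difficulty reaching feasibility. Section 5 proves that both extremes fail.

Convergence theories for constrained ESs have added a sufficient decrease test (Diouane et al., 2015, 2022), or have treated model problems such as a linear objective with one linear constraint (Chotard et al., 2015). In direct search, the filter method of Audet and Dennis (2004) also lacks a KKT guarantee. Stronger guarantees use an augmented Lagrangian (Lewis and Torczon, 2002), dense directions with a barrier (Audet and Dennis, 2006), or a penalty-barrier merit function (Audet et al., 2026). Algorithm S has no merit function, multiplier estimate, acceptance test or archive. It need never generate a feasible point.

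Our proofs borrow several ideas. The product form in Lemma 1 is standard for adjacent transposition chains (Bhakta et al., 2013). Lemma 2 is due to Denoncourt (2013), and we include a proof. Lemma 3 combines it with the change of coordinates that Shepp (1982) used for the XYZ inequality on uniform linear extensions. The coupling in Lemma 5 is familiar from biased card shuffling (Benjamini et al., 2005). The use of a Moreau envelope to measure progress follows Davis and Drusvyatskiy (2019).

## 3 Stochastic Rankings

In this section the two orders are arbitrary orders on $\lambda$ offspring, $0<p<1$, and $q=p/(1-p)$. A ranking is *admissible* if it respects every pair on which the two orders agree.

Let $P_{ij}\in\{0,p,1-p,1\}$ be the probability that $i$ wins a match against $j$. Define a probability distribution on rankings by

$$\Pi(\text{ranking})\ \propto\prod_{i\text{ ranked before }j}P_{ij}.\tag{1}$$

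Its support is the set of admissible rankings, which includes both orders. On this set $\Pi\propto q^{I}$, where $I$ counts the pairs inverted relative to the feasibility order. Hence every admissible ranking has probability at least some $\Pi_{\min}>0$ depending only on $\lambda$ and $p$.

**Lemma 1.** *After $N$ sweeps from any initial list, the ranking is within total variation distance $(1-2^{-\lambda^2})^{\lfloor N/\lambda\rfloor}$ of $\Pi$. For $\lambda=2$ it has law $\Pi$ after one sweep.*

*Proof.* A match redraws the order of two neighbors from its conditional law under (1). So $\Pi$ is invariant, and the claim for $\lambda=2$ follows. A block of $\lambda$ sweeps uses a single order throughout with probability at least $2^{-\lambda^2}$, and it then sorts every list into that order. Couple the given list to one drawn from $\Pi$ by using the same random choices. □

We need to know that improving an offspring cannot lower its expected weight. This is not obvious, since the result of one match changes the opponents in later matches. The following encoding makes the question tractable.

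Number the offspring in the feasibility order. The *code* of a ranking is the vector $c$ in which $c_j$ counts the offspring $k>j$ ranked before $j$. This is a bijection onto the integer vectors with $0\le c_j\le\lambda-j$, and $I=\sum_jc_j$.

Write $j\prec k$ if $j$ precedes $k$ in both orders. For such a pair, let $M_{jk}$ count the $l$ with $j<l<k$ that precede $j$ in the objective order.

**Lemma 2.** *A ranking is admissible if and only if $c_j\le c_k+M_{jk}$ whenever $j\prec k$.*

*Proof.* Suppose the ranking is admissible and $j\prec k$. Consider $l>j$ ranked before $j$; then $l\ne k$. If $l>k$, it is counted by $c_k$. If $l<k$, admissibility shows that it is counted by $M_{jk}$. This gives the inequality.

Conversely, suppose that $j\prec k$ but $k$ is ranked before $j$, and choose such a pair with $k-j$ minimal. Each $l$ counted by $M_{jk}$ satisfies $l\prec k$. By minimality it is ranked before $k$, hence before $j$. So are $k$ itself and all offspring counted by $c_k$. Thus $c_j\ge M_{jk}+1+c_k$. □

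We use the FKG inequality (Fortuin et al., 1971) in the following form. Let a finite subset of $\mathbf Z^\lambda$ be closed under coordinatewise maximum and minimum, and let it carry a probability proportional to the exponential of a linear function. Then any two nondecreasing functions have nonnegative covariance.

**Lemma 3.** *Suppose that $i$ and $j$ are adjacent in one order, and that the two orders disagree about them. Under $\Pi$, let $Y$ indicate that $j$ is ranked before $i$, and let $X$ count the other offspring ranked before $i$. Then $\mathrm{Cov}(\psi(X),Y)\ge0$ for every nondecreasing $\psi$.*

*Proof.* Exchanging the two orders replaces $q$ by $1/q$, so we may assume adjacency in the feasibility order. Reversing both orders and the ranking preserves $\Pi$ and replaces $(X,Y)$ by $(\lambda-2-X,1-Y)$. So we may also assume $j=i-1$.

Introduce the coordinates

$$e_i=c_i,\qquad e_k=c_i-c_k\quad(k\ne i).$$

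Each bound $0\le c_k\le\lambda-k$, and each inequality of Lemma 2, becomes a bound on one coordinate of $e$ or on a difference of two coordinates. The admissible vectors $e$ are therefore closed under maximum and minimum. Since $I$ is linear in $e$, the FKG inequality applies.

For $k\le i$, let $Q_k$ count the offspring among $k,\dots,i-1$ ranked before $i$, so that $Q_i=0$. Fix $k<i$. Among the offspring numbered above $k$, exactly $c_i+Q_{k+1}$ precede $i$ and exactly $c_k$ precede $k$. Hence $k$ precedes $i$ if and only if $c_k\le c_i+Q_{k+1}$, which gives

$$Q_k=Q_{k+1}+\mathbf 1\{e_k+Q_{k+1}\ge0\}.$$

By induction each $Q_k$ is nondecreasing in $e$. The same is then true of

$$Y=\mathbf 1\{e_{i-1}\ge0\},\qquad X=e_i+\sum_{k\le i-2}\mathbf 1\{e_k+Q_{k+1}\ge0\}.\qquad\square$$

The following theorem is the main result of this section.

**Theorem 1.** *Let $\kappa=\Pi_{\min}^2/2$. If an offspring moves from place $k+1$ to place $k$ in either order, its expected weight under $\Pi$ increases by at least $2\kappa(w_k-w_{k+1})$.*

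*Proof.* Suppose that $i$ passes $j$. The orders disagree about this pair either before or after the move. Let $\Pi$ be the law in that case. By (1), the other law is $\Pi$ conditioned on $Y=0$ if it comes after the move, and on $Y=1$ if it comes before. The increase is therefore $\Pi(Y=1)D$ or $\Pi(Y=0)D$, where

$$D=E[w_{X+1}\mid Y=0]-E[w_{X+2}\mid Y=1].$$

Both values of $Y$ have probability at least $\Pi_{\min}$. Lemma 3 gives $D\ge E[w_{X+1}-w_{X+2}]$. The order in which the move occurs is itself an admissible ranking, and it has $X=k-1$. So $D\ge\Pi_{\min}(w_k-w_{k+1})$. □

Call a function of the two orders *monotone in $i$* if it never decreases when $i$ moves forward in either order. Let $U_i^f$ be the weight attached to the place of $i$ in the objective order. This function is monotone in $i$.

**Corollary 1.** *There is $N_0=N_0(\lambda,p,w)$ with the following property. Under Assumption 1, each iteration has functions $U_i\in[0,1]$ of the two orders such that $|U_i-E[W_i\mid\text{orders}]|\le\sigma_t$ and $U_i-\kappa U_i^f$ is monotone in $i$.*

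*Proof.* In the first case of Assumption 1, choose $N_0$ so that the distance in Lemma 1 is at most $\sigma_t$. Let $U_i$ be the expected weight under $\Pi$, and apply Theorem 1.

In the second case, make that distance at most $\frac\kappa2\min_k(w_k-w_{k+1})$, and let $U_i=E[W_i\mid\text{orders}]$. Each increase in Theorem 1 is then reduced by at most half. □

## 4 Analysis of the Stochastically Ranked ES

We first record two standard consequences of regularity.

**Lemma 4.** *(a) If $x$ is $(s,\ell)$-regular, then $\delta(x)\le v(x)/s$ and $|\nabla h(x)|\ge2s^2\delta(x)$.*

*(b) If a regular feasible point $u$ minimizes a continuously differentiable $F$ over $\Omega$, then $u$ is a KKT point for $F$.*

*Proof.* (a) Take $v(x)/\ell<s'<s$, and let $y$ minimize $v(y)+s'|y-x|$. Then $|y-x|\le v(x)/s'\le\ell$. If $y$ were infeasible we would have $|\nabla v(y)|\le s'$, so $y$ is feasible. Let $s'\to s$. The second inequality follows because $\nabla h=2v\nabla v$ at infeasible points.

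(b) Suppose $\nabla C_j(u)\cdot d\le0$ for all active $j$. Then $v(u+td)=o(t)$ as $t\downarrow0$. Points near $u$ are $(s,\ell/2)$-regular, so $\delta(u+td)=o(t)$. It follows that $\nabla F(u)\cdot d\ge0$, and Farkas' lemma supplies the multipliers. □

The next two lemmas concern one iteration, with parent $x$, step length $\sigma$ and successor $x^+$. Put

$$\bar z=E\sum_iW_iz_i,\qquad c_0=\max_k(w_k-w_{k+1})/\sqrt\pi .$$

Note that $E|\sum_iW_iz_i|^2\le E\max_i|z_i|^2\le\lambda n$.

The first lemma explains the threshold $1/2$: the more probable order makes progress whatever the other order does.

**Lemma 5.** *Let $(F,P)$ be $(h,1-p)$ or $(f,p)$, with $P\ge1/2$. Suppose that $|F(y)-F(x)-\nabla F(x)\cdot(y-x)|\le\Lambda|y-x|^2$ for all $y$. For any positive number of sweeps,*

$$\bar z\cdot\nabla F(x)\le-(2P-1)c_0|\nabla F(x)|+2\lambda\Lambda\sigma n,\tag{2}$$

$$EF(x^+)\le F(x)-(2P-1)c_0\sigma|\nabla F(x)|+3\lambda\Lambda\sigma^2n.\tag{3}$$

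*Proof.* Pass a list $a$ of numbers through the matches. A *pattern* $\omega$ specifies for each match whether it sorts (smaller number first) or reverses (larger number first). Let $V_\omega(a)$ be the $w$-weighted sum of the final list.

We claim that changing a match from sorting to reversing cannot decrease $V_\omega(a)$. Thresholding commutes with both operations, so it suffices to treat lists of zeros and ones. In terms of the partial sums $S_k$, sorting and reversing places $k,k+1$ replace $S_k$ by

$$\max(S_{k-1},S_{k+1}-1)\quad\text{and}\quad\min(S_{k-1}+1,S_{k+1}),$$

respectively. Both are nondecreasing in $S$, and the first is at most the second. The claim follows because $V_\omega=\sum_k(w_k-w_{k+1})S_k$ for the final list, with $w_{\lambda+1}=0$.

Now let $\omega$ sort exactly at the matches that use the order belonging to $F$. The claim gives $\sum_iW_iF(y_i)\le V_\omega(F(y_1),\dots,F(y_\lambda))$. The map $V_\omega$ is 1-Lipschitz in the maximum norm, and it commutes with adding a constant and with positive scaling. Hence

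$$\bar z\cdot\nabla F(x)\le|\nabla F(x)|\,EV_\omega(\xi)+2\lambda\Lambda\sigma n,$$

where $\xi$ is a list of independent standard normals, independent of $\omega$.

Choose $k$ attaining the maximum in $c_0$. Lower the sorting probability to $1/2$ at every match except the one at places $k,k+1$ in the last sweep. By the claim, this cannot decrease $EV_\omega(\xi)$. The altered matches are fair exchanges, so the entries are still independent standard normals when the exceptional match occurs.

That match gives place $k$ the mean $-(2P-1)/\sqrt\pi$, and place $k+1$ the opposite mean. The remaining matches spread the positive mean over places $k+1,\dots,\lambda$. So $EV_\omega(\xi)\le-(2P-1)c_0$, which proves (2). One more use of the quadratic bound gives (3). □

Under Assumption 2, the hypothesis holds for $h$ with $\Lambda=G^2+Lv(x)$. To see this, note that $a\mapsto|\max[0,a]|^2$ differs from its linearization by at most the squared increment, and then linearize $C$.

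To measure progress toward optimality, define for $\rho\ge1$

$$\varphi(x)=\min_{u\in\Omega}\Big\{f(u)+\frac\rho2|u-x|^2\Big\}.$$

Let $r(x)$ be the distance from $x$ to the nearest minimizer, and let $R(x)=\min\{1,\rho r(x)\}$. If $R(x)\le\varepsilon<1$ and that minimizer is regular, then $x$ is an $\varepsilon$-KKT point by Lemma 4(b).

**Lemma 6.** *Let $0<p<1$, and let Assumptions 1 and 2 hold. There are positive constants $c,K,K_1$, depending only on $\lambda,p,w,G,L,s,\ell$, such that for $\rho=K_1\sqrt n$ and every $(s,\ell)$-regular $x$,*

$$E\varphi(x^+)\le\varphi(x)-c\sigma R(x)^2+K\rho\sigma\,(\delta(x)+\sigma n).\tag{4}$$

The proof is in Appendix A. It uses Corollary 1 to write $-\bar z$, up to a small error, as a nonnegative combination of gradients of $f$ and $v$. The coefficients play the role of Lagrange multipliers.

We also need the theorem of Robbins and Siegmund (1971). If nonnegative adapted variables satisfy

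$$E[Z_{t+1}\mid\mathcal F_t]\le(1+a_t)Z_t+b_t-d_t,$$

then almost surely on the event $\sum_t(a_t+b_t)<\infty$, the sequence $Z_t$ converges and $\sum_td_t<\infty$. In particular, a nonnegative series converges almost surely wherever the series of its conditional means does.

The following theorem is our main result.

**Theorem 2.** *Suppose that every feasible point is regular, that $0<p<1/2$, and that Assumption 1 holds. Consider the event that $\{x_t\}$ is bounded, $\sum\sigma_t=\infty$ and $\sum\sigma_t^2<\infty$. Almost surely on this event, one of the following holds:*

1. *every limit point of $\{x_t\}$ is a KKT point;*
2. *every limit point is infeasible and satisfies $\nabla h=0$.*

*Proof.* All statements below hold almost surely on the given event.

*Localization.* The series $\sum_t\sigma_t^2\max_i|z_i|^2$ converges, so the offspring are bounded. It therefore suffices to treat runs whose parents and offspring stay in a fixed closed ball $\mathcal B$. Multiply $f$ and $C$ by a smooth, compactly supported function equal to one near $\mathcal B$, and use the same $\sigma_t$, $N_t$ and random draws. These runs are unchanged, as are the regular points and KKT points in $\mathcal B$. So we may use Assumption 2.

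*Time spent near limit points.* We claim that

$$\sum_t\sigma_t\mathbf 1\{x_t\in\mathcal U\}=\infty\quad\text{for every open }\mathcal U\text{ containing a limit point.}\tag{5}$$

It suffices to consider balls with rational center and radius. If the sum were finite, the steps starting in $\mathcal U$ would have finite total length. After a sufficiently late and close visit to the limit point, the sequence could never leave $\mathcal U$. This contradicts $\sum\sigma_t=\infty$.

*Feasibility.* Apply Robbins-Siegmund to (3) with $F=h$, using $v\le1+h$. Then $h(x_t)$ converges and

$$\sum_t\sigma_t|\nabla h(x_t)|<\infty.\tag{6}$$

By (5), $\nabla h$ vanishes at every limit point. If $\lim h(x_t)>0$, the second alternative holds.

*Optimality.* By compactness, there are $s$ and $\ell$ such that all points sufficiently near $\Omega\cap\mathcal B$ are $(s,\ell)$-regular. Fix $\rho$ as in Lemma 6. If $h(x_t)\to0$, then $x_t$ is $(s,\ell)$-regular for all large $t$. Lemma 4(a) and (6) give $\sum\sigma_t\delta(x_t)<\infty$.

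Apply Robbins-Siegmund to $Z_t=\varphi(x_t)-\inf f$. When $x_t$ is $(s,\ell)$-regular we use (4). At the finitely many other times we take $b_t=E[Z_{t+1}\mid\mathcal F_t]<\infty$ and $d_t=0$. We obtain $\sum\sigma_tR(x_t)^2<\infty$.

Let $\hat x$ be a limit point. By (5), some subsequence converges to $\hat x$ with $R(x_t)\to0$. The corresponding minimizers in $\varphi(x_t)$ also converge to $\hat x$. So $\hat x$ minimizes $f(u)+\frac\rho2|u-\hat x|^2$ over $\Omega$, and it is a KKT point by Lemma 4(b). □

If the constraints are convex, then $h$ is convex and the second alternative cannot occur. If $f$ is also convex, every limit point is a global minimizer. Under Assumption 2, boundedness follows from $\sum\sigma_t^2<\infty$ whenever $C$ includes upper and lower bounds on all variables, because $h(x_t)$ converges.

The same estimates give a bound on the running time.

**Theorem 3.** *Let $0<p<1/2$, and let Assumptions 1 and 2 hold. Suppose that every $x$ with $v(x)\le v_0$ is $(s,\ell)$-regular, where $v_0>0$, and that $v(x_0)\le v_0/5$. There are $\theta,K_*>0$ with the following property. If $0<\varepsilon<1$,*

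$$T\ge K_*n^2\varepsilon^{-4}\qquad\text{and}\qquad\sigma_t=\theta/\sqrt{nT},$$

*then an iterate chosen uniformly from $x_0,\dots,x_{T-1}$ is an $\varepsilon$-KKT point with probability at least $3/4$. The constants depend only on $\lambda,p,w,G,L,s,\ell,v_0$ and $f(x_0)-\inf f$.*

*Proof.* Let $\Psi=\varphi-\inf f+K_2\rho h$. For $K_2$ large enough, (3), (4) and Lemma 4(a) give a constant $K_3$ with

$$E\Psi(x^+)\le\Psi(x)-c\sigma R(x)^2+K_3\rho\sigma^2n\qquad\text{whenever }v(x)\le v_0.$$

We have $\varphi(x_0)\le f(x_0)+Gv_0/s+\rho v_0^2/(2s^2)$ and $h(x_0)\le v_0^2/25$. So $K_2$ can also be taken large enough that $\Psi(x_0)\le H:=K_2\rho v_0^2/16$. Set $\theta^2=K_2v_0^2/(16K_3)$, so that $K_3\rho\sigma^2nT=H$.

Let $\tau$ be the first time that $v(x_t)>v_0$. Summing up to $\tau\wedge T$ gives

$$E\Psi(x_{\tau\wedge T})+c\sigma E\sum_{t<\tau\wedge T}R(x_t)^2\le2H.$$

Since $\Psi(x_\tau)\ge16H$, we have $P(\tau\le T)\le1/8$. For a uniform index $t$, the probability that $t<\tau$ and $R(x_t)>\varepsilon$ is at most

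$$\frac{2H}{c\sigma T\varepsilon^2}=O\Big(\frac{n}{\varepsilon^2\sqrt T}\Big).$$

This is at most $1/8$ for suitable $K_*$. □

For affine constraints the regularity hypothesis holds for every $v_0$, so any starting point is allowed.

## 5 Convergence Examples

Throughout this section the step lengths are deterministic, with $\sum\sigma_t=\infty$ and $S=\sum\sigma_t^2<\infty$. The numbers of sweeps are deterministic and otherwise arbitrary.

### 5.1 Example I

Consider $\min x^2$ subject to $x\ge A$ in one dimension, with $A>0$. The function $h$ has no infeasible stationary point.

Let $p\ge1/2$ and $x_0=0$. By (3) with $F=f$, we have $E[x_{t+1}^2\mid\mathcal F_t]\le x_t^2+3\lambda\sigma_t^2$. So $x_t^2$ converges, and its limit has mean at most $3\lambda S$. With probability at least $1-3\lambda S/A^2$, the run is bounded and has no feasible limit point.

The same problem defeats every rule whose weights depend only on which offspring are feasible, on the dominance relations among them, and on independent randomness. Start at $x_0=A/2$. While all offspring lie in $(0,A)$, they are infeasible and mutually nondominated.

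Consider the walk that always uses the weights prescribed for this situation. It is a martingale with variance at most $S$. By the inequalities of Kolmogorov and Chebyshev, with probability at least $1-16(\lambda+1)S/A^2$ it stays within $A/4$ of $x_0$ and all mutations are shorter than $A/4$. On that event it coincides with the actual run, which therefore never approaches feasibility.

### 5.2 Example II

Consider $\min a^2$ subject to $b=0$, over points $(a,b)\in\mathbf R^2$, and let $p=0$. By (3) and Robbins-Siegmund, $b_t\to0$.

Almost surely the offspring have distinct violations, so the weights depend only on second coordinates. Conditional on all second coordinates, $a_t$ converges to a normal variable with positive finite variance. Hence with probability one the run converges to a feasible point that is not a KKT point. The failure observed by Clevenger et al. thus occurs even when every search direction is available.

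**Corollary 2.** *Fix $\lambda$, the weights and the step lengths, and impose Assumption 1 when $0<p<1/2$. The conclusion of Theorem 2 holds for all problems whose feasible points are regular if and only if $0<p<1/2$.*

*Proof.* Combine Theorem 2, Example I with $A^2>3\lambda S$, and Example II. □

### 5.3 Example III

Replace Gaussian mutation by independent draws from a finite pattern $\mathcal D\subset\mathbf R^2$. Consider $\min g\cdot x$ subject to $|x|^2\le1$, where $|g|=1$. The only KKT point is $-g$.

The ranking depends on $g$ only through the signs of $g\cdot(d-d')$ for $d,d'\in\mathcal D$. So from a fixed start, the run has only finitely many possible laws as $g$ varies. Under each law the events $\{x_t\to-g\}$ are disjoint. For all but countably many $g$, convergence to the solution therefore has probability zero, whatever the value of $p$.

### 5.4 Example IV

Replace $h$ by the $L_1$ violation used by Camponogara and Talukdar (1997). Take $\lambda=2$, $w=(1,0)$ and any $0<p<1/2$. With $A=4/p$, consider

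$$\min\ (b-1)^2\quad\text{s.t.}\quad Aa=0,\quad b\le0.$$

The violation is $A|a|+\max[0,b]$.

Condition on the second coordinates $\zeta_1,\zeta_2$ of $z_1,z_2$. The difference between the two offspring's values of $|a|$ is symmetric, with density at most $1/\sigma$. So the first offspring wins a feasibility comparison with probability within $|\zeta_1-\zeta_2|/A$ of $1/2$. The winner's $\zeta$ then has mean at most $2/A=p/2$ in absolute value.

Using (3) with $P=1$ for objective comparisons, we get

$$Ef(x^+)\le f(x)-p\Big(\frac1{\sqrt\pi}-\frac12\Big)\sigma|\nabla f(x)|+O(\sigma^2).$$

Hence $b_t\to1$ almost surely, and no limit point is feasible. With the squared violation, (3) gives $h(x_t)\to0$ on the same problem.

## 6 Discussion

For ESs of the form in Figure 1 with diminishing steps, our results show where the weakness conjectured by Clevenger et al. lies. Selection by dominance alone can fail to reach feasibility. Always preferring the less infeasible point can fail to reach optimality. But respecting dominance is compatible with convergence. Already for $\lambda=2$, it suffices to keep the dominating offspring when there is one, and otherwise to keep the less infeasible one with a fixed probability strictly between $1/2$ and $1$.

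Theorem 1 and Lemma 5 explain the two ends of the interval. Any $p>0$ gives the objective a positive coefficient in the expected step, while the constraint gradients enter with the correct signs. Any $p<1/2$ prevents the objective from pulling the search away from the feasible set. Example IV shows that the second property depends on how violations are aggregated.

The analysis has several limits. It concerns first-order conditions, and we have not shown that self-adaptation produces step lengths satisfying our hypotheses. The constants are crude in $\lambda$; in particular, our bound on $N_0$ is exponential in $\lambda^2$. The feasibility estimate holds for any number of sweeps, but the KKT conclusion uses Assumption 1. Whether that conclusion holds with the customary $\lambda$ sweeps and early exit remains open.

## References

Audet, C., Brilli, A., Diouane, Y., Le Digabel, S., Silva, E. J., and Tribes, C. (2026). A penalty-interior point method combined with MADS for equality and inequality constrained optimization. arXiv:2601.20811.

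Audet, C. and Dennis, Jr., J. E. (2004). A pattern search filter method for nonlinear programming without derivatives. *SIAM J. Optimization*, 14(4):980–1010.

Audet, C. and Dennis, Jr., J. E. (2006). Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optimization*, 17(1):188–217.

Benjamini, I., Berger, N., Hoffman, C., and Mossel, E. (2005). Mixing times of the biased card shuffling and the asymmetric exclusion process. *Trans. AMS*, 357:3013–3029.

Bhakta, P., Miracle, S., Randall, D., and Streib, A. P. (2013). Mixing times of Markov chains for self-organizing lists and biased permutations. In *Proc. SODA*.

Camponogara, E. and Talukdar, S. N. (1997). A genetic algorithm for constrained and multiobjective optimization. In *3rd Nordic Workshop on Genetic Algorithms and Their Applications*, pages 49–62.

Chotard, A., Auger, A., and Hansen, N. (2015). Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409.

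Clevenger, L., Ferguson, L., and Hart, W. E. (2005). A filter-based evolutionary algorithm for constrained optimization. *Evolutionary Computation*, 13(3):329–352.

Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 29(1):207–239.

Deb, K. (2000). An efficient constraint handling method for genetic algorithms. *Computer Methods in Applied Mechanics and Engineering*, 186:311–338.

Denoncourt, H. (2013). A refinement of weak order intervals into distributive lattices. *Annals of Combinatorics*, 17:655–670.

Diouane, Y., Gratton, S., and Vicente, L. N. (2015). Globally convergent evolution strategies for constrained optimization. *Computational Optimization and Applications*, 62:323–346.

Diouane, Y., Lucchi, A., and Patil, V. P. (2022). A globally convergent evolutionary strategy for stochastic constrained optimization with applications to reinforcement learning. In *Proc. AISTATS*, PMLR 151:836–859.

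Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Research National Bureau of Standards*, 49:263–265.

Lewis, R. M. and Torczon, V. (2002). A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds. *SIAM J. Optimization*, 12(4):1075–1089.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press.

Runarsson, T. P. and Yao, X. (2000). Stochastic ranking for constrained evolutionary optimization. *IEEE Trans. Evolutionary Computation*, 4(3):284–294.

Runarsson, T. P. and Yao, X. (2005). Search biases in constrained evolutionary optimization. *IEEE Trans. Systems, Man, and Cybernetics C*, 35(2):233–243.

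Shepp, L. A. (1982). The XYZ conjecture and the FKG inequality. *Annals of Probability*, 10:824–827.

## A Proof of Lemma 6

Take $K_1\ge\max\{1,13L,6G/\ell\}$; it is enlarged at the end. Let $u$ be a nearest minimizer in $\varphi(x)$, and write $d=u-x$, $r=|d|$, $\delta=\delta(x)$ and $g=\nabla f(x)$. Using $u$ as a candidate in $\varphi(x^+)$ gives

$$E\varphi(x^+)\le\varphi(x)-\rho\sigma\,\bar z\cdot d+\tfrac12\rho\sigma^2\lambda n.$$

So it suffices to prove

$$\rho\,\bar z\cdot d\ge cR(x)^2-K\rho(\delta+\sigma n).\tag{7}$$

If $r\le2\delta+5\lambda\sigma n/c_0$, this follows from $|\bar z\cdot d|\le\lambda r$ and $R^2\le\rho r$. Assume from now on that $r$ is larger. In particular, $\delta\le r/2$ and $\sigma n\le r$.

**Geometry.** Compare $u$ with a feasible point nearest to $x$ in the definition of $\varphi$. Taylor's theorem gives

$$g\cdot d+\tfrac12(\rho-L)r^2\le|g|\delta+\tfrac12(\rho+L)\delta^2.$$

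Since $\rho\ge13L$, every $y$ in the ball $\mathcal N=\{|y-x|\le r\}$ satisfies

$$\nabla f(y)\cdot d\le g\cdot d+Lr^2\le|g|\delta-\rho r^2/4.\tag{8}$$

At $y=x$ this yields $|g|\ge\rho r/6\ge2Lr$. Hence $r\le6G/\rho\le\ell$ and $\sigma nL\le G$. With $e=g/|g|$, we also have $|g|/2\le\nabla f\cdot e\le3|g|/2$ on $\mathcal N$.

Next, $v$ is the maximum of $\nu\cdot C$ over $\nu\ge0$ with $|\nu|\le1$. So $v$ is $G$-Lipschitz and $v+\frac L2|\cdot|^2$ is convex. Since $v(u)=0$, every infeasible $y\in\mathcal N$ satisfies $\nabla v(y)\cdot(u-y)\le2Lr^2$. Therefore

$$\nabla v(y)\cdot d\le Q(y):=2Lr^2+G|y-x|.\tag{9}$$

On the infeasible set, $\nabla v$ is locally Lipschitz and $\operatorname{div}\nabla v\ge-nL$ almost everywhere.

**The expected step.** Let $\chi(y)=\max[0,1-|y-x|/r]$. For $y=x+\sigma z$ we have $1-\chi\le\sigma|z|/r$ and $|\nabla\chi|\le1/r$. We use Gaussian integration by parts in the form

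$$E[z\cdot Y(y)]=\sigma E[\operatorname{div}Y(y)],\tag{10}$$

which holds for compactly supported Lipschitz vector fields $Y$.

Take $U_i$ from Corollary 1, and fix the offspring other than $i$. Let $\Theta_i(a,b)$ be the value of $U_i$ when offspring $i$ has $f=a$ and $v=\max[0,b]$. Lowering $a$ or $b$ can only move $i$ forward in the two orders. So $\Theta_i$ is nonincreasing in both arguments. It takes values in $[0,1]$, and it is constant on the cells cut out by the lines $a=f(y_j)$ and $b=v(y_j)$, for $j\ne i$.

Let $k_\eta$ be a smooth probability density supported in $[\eta,2\eta]$. Convolve $\Theta_i$ with $k_\eta$ in each argument, and call the result $\Theta_i^\eta$. Define

$$A_i=-\sigma\chi(y_i)\,\partial_a\Theta_i^\eta,\qquad B_i=-\sigma\chi(y_i)\,\partial_b\Theta_i^\eta,$$

with the derivatives evaluated at $(f(y_i),v(y_i))$. Then

$$\begin{aligned}0\le A_i&\le\sigma\chi(y_i)\sum_{j\ne i}k_\eta\big(f(y_i)-f(y_j)\big),\\ 0\le B_i&\le\sigma\chi(y_i)\sum_{j\ne i}k_\eta\big(v(y_i)-v(y_j)\big).\end{aligned}\tag{11}$$

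The function $\Theta_i^\eta$ does not depend on $b$ for $b<\eta$. So $\Theta^\eta_i(f,v)$ is continuously differentiable, and $B_i=0$ at feasible points.

Within $\mathcal N$, the level sets of $f$ and the positive level sets of $v$ are null, because the gradients do not vanish. Hence $\Theta_i^\eta(f(y_i),v(y_i))\to U_i$ for almost every $y_i\in\mathcal N$ as $\eta\to0$.

For a fixed vector $d'$, apply (10) to $Y=\chi\,\Theta_i^\eta(f,v)\,d'$. The errors from $1-\chi$ and from $\nabla\chi$ are each at most $\sigma\sqrt n|d'|/r$. Averaging over the other offspring and summing over $i$ gives

$$\Big|\sum_iE\big[U_iz_i+A_i\nabla f(y_i)+B_i\nabla v(y_i)\big]\cdot d'\Big|\le\frac{2\lambda\sigma\sqrt n\,|d'|}{r}+o(1).\tag{12}$$

Here and below, $o(1)$ refers to $\eta\to0$.

**The coefficient of the objective.** Let $\alpha=\sum_iEA_i$. We claim that

$$\frac{\kappa c_0}{3|g|}-o(1)\le\alpha\le\frac{4\lambda^2}{|g|}.\tag{13}$$

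Let $J$ be the distribution function of $k_\eta$. For any constant $a$, apply (10) to $Y=J(f-a)\chi e$. This gives

$$\tfrac12|g|\,\sigma E[\chi k_\eta(f-a)]\le1+\sigma/r\le2,$$

and the upper bound follows from (11).

For the lower bound, repeat the construction with $U_i^f$ in place of $U_i$, and call the resulting coefficient $\alpha^f$. The terms $B_i$ now vanish. Since $U_i-\kappa U_i^f$ is monotone, $\alpha\ge\kappa\alpha^f$.

The weights $U_i^f$ are those produced by $\lambda$ sweeps with $p=1$. So (2) gives

$$\sum_iE[U_i^fz_i]\cdot e\le-c_0+\frac{\lambda L\sigma n}{|g|}\le-c_0+\frac{\lambda\sigma n}{2r}.$$

Combining this with (12) for $d'=e$, we get

$$\tfrac32|g|\alpha^f\ge c_0-\frac{5\lambda\sigma n}{2r}-o(1)\ge\frac{c_0}2-o(1).$$

This proves (13).

**The contribution of the constraints.** For $b\ge0$, apply (10) to $Y=J(v-b)\chi Q\nabla v$. This field is Lipschitz because it vanishes where $v\le\eta$. On its support we have $s\le|\nabla v|\le G$, $\operatorname{div}\nabla v\ge-nL$ and $|\nabla(\chi Q)|\le Q/r+G$. Therefore

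$$\begin{aligned}s^2\sigma E[\chi Qk_\eta(v-b)]&\le E\big[GQ|z|+\sigma G(Q/r+G)+\sigma nLQ\big]\\&\le G\,E[(|z|+2)Q]+\sigma G^2\\&\le6GL\sqrt n\,r^2+4G^2\sigma n.\end{aligned}$$

By (9) and (11),

$$\sum_iE[B_i\nabla v(y_i)\cdot d]\le\lambda^2s^{-2}\big(6GL\sqrt n\,r^2+4G^2\sigma n\big).\tag{14}$$

**Conclusion.** Corollary 1 gives $|\bar z\cdot d-\sum_iE[U_iz_i]\cdot d|\le\lambda\sigma r\le6\lambda G\sigma$. Insert (8), (13) and (14) into (12) with $d'=d$, and let $\eta\to0$. We obtain

$$\bar z\cdot d\ge\Big(\frac{\kappa c_0\rho}{12G}-\frac{6\lambda^2GL\sqrt n}{s^2}\Big)r^2-4\lambda^2\delta-\Big(\frac{4\lambda^2G^2}{s^2}+2\lambda+6\lambda G\Big)\sigma n.$$

If $K_1\ge144\lambda^2G^2L/(\kappa c_0s^2)$, the coefficient of $r^2$ is at least $\kappa c_0\rho/(24G)$. Multiplying by $\rho$ and using $R\le\rho r$ proves (7). □
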